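# Approximation of radial Sobolev classes by ridge functions in $L_q$, $q<2$: a power gain in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konovalov, Leviatan and Maiorov proved that sums of $n$ ridge functions approximate the Sobolev class $W_p^r(\mathbb B^d)$ and its radial subclass $W_p^{\circ,r}(\mathbb B^d)$ with the same order in $L_2$. We prove that in $L_q$, $1\le q<2$, the two orders differ by a power of $n$ whenever $p>q$ and $d(1/q-1/2)\ge1000$. Under these conditions we determine the gain in the exponent up to absolute constant factors. If moreover $p$ is close to $q$, in an explicit range, the radial class has the exact order $n^{-(r+d(1/q-1/p))/(d-1)}$, against $n^{-r/(d-1)}$ for the full class. Assuming the Fourier restriction conjecture, there is no power gain when $d(1/q-1/2)\le1/2$.

*Keywords:* Ridge functions; Radial functions; Sobolev classes; Sparse trigonometric approximation; Riesz products

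## 1. Introduction and the main results

Fix $d\ge2$, and write $\mathbb B^d$ and $\mathbb S^{d-1}$ for the open unit ball and the unit sphere of $\mathbb R^d$. Given $r\in\mathbb N$ and $1\le p\le\infty$, the Sobolev class $W_p^r=W_p^r(\mathbb B^d)$ consists of the real functions $x$ with
$$\sum_{|k|=r}\|D^kx\|_{L_p(\mathbb B^d)}\le1 .$$
Its members that depend only on $|t|$ form the radial class $W_p^{\circ,r}$. In $L_q(\mathbb B^d)$ we approximate from the set $\mathcal R_n$ of ridge sums
$$R(t)=\sum_{j=1}^n g_j(a_j\cdot t),\qquad a_j\in\mathbb S^{d-1},\quad g_j\in L_q(-1,1),$$
in which both the directions $a_j$ and the profiles $g_j$ are free. We put $\mathcal R_0:=\{0\}$ and
$$E(x,\mathcal R_n)_q:=\inf_{R\in\mathcal R_n}\|x-R\|_{L_q(\mathbb B^d)},\qquad E(W,\mathcal R_n)_q:=\sup_{x\in W}E(x,\mathcal R_n)_q .$$

We ask whether ridge sums, and hence neural networks with one hidden layer, can profit from radial symmetry.

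For the full class it is known that
$$E(W_p^r,\mathcal R_n)_q\asymp n^{-r/(d-1)},\qquad 1\le q\le p\le\infty. \tag{1.1}$$
This is due to Maiorov [9] for $p=q=2$, to Gordon, Maiorov, Meyer and Reisner [5] for $q\ge2$, and to Maiorov [10] in general. A gap in the last proof was repaired by Geuchen, Salanevich, Schavemaker and Voigtlaender [4]. The upper bound comes from the space $\mathcal P_m$ of polynomials of degree at most $m$, through the inclusion (see [15])
$$\mathcal P_m\subset\mathcal R_n,\qquad n=\tbinom{m+d-1}{d-1}. \tag{1.2}$$

The results on radial functions suggest that symmetry is of no use. Oskolkov [13] for $d=2$, and Konovalov, Leviatan and Maiorov [6] for all $d$, showed that in $L_2$ no radial function is approximated by ridge sums essentially better than by the polynomials in (1.2). In [7], the starting point of the present paper, the latter authors proved that for $r>d(1/p-1/q)$ the deviations of both $W_p^{\circ,r}$ and $W_p^r$ from $\mathcal P_m$ in $L_q$ have the order
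$$m^{-r+d(1/p-1/q)_+}. \tag{1.3}$$
They deduced that the two classes also have the same order of ridge approximation if $q=2$ or $2<q\le p$. Their argument does not reach $q<2$. We show that in high dimensions the exponent itself changes there.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless more is indicated, they depend only on $d,r,p,q$. Estimates for the Sobolev classes are meant for all sufficiently large $n$. We use the parameters
$$\theta:=\frac1q-\frac12,\qquad \delta:=\frac1q-\frac1p,\qquad \kappa:=\theta\min\Big\{1,\frac rd\Big\}.$$

**Theorem 1.** *Let $r\in\mathbb N$, $1\le q<2$ and $\theta d\ge1000$. If $0<\delta\le\kappa/1000$, then*
$$E(W_p^{\circ,r},\mathcal R_n)_q\asymp n^{-\frac{r+d(1/q-1/p)}{d-1}} .$$

Thus the positive part in (1.3) disappears for ridge approximation of the radial class. The order keeps improving after $p$ passes $q$, which happens neither for polynomials nor for the full class.

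The next theorem limits the possible gain. Let $\sigma$ be the normalized surface measure on $\mathbb S^{d-1}$. Stein's restriction conjecture (see [19]), which is a theorem for $d=2$, asserts that
$$\Big\|\int_{\mathbb S^{d-1}}H(a)e^{ia\cdot t}\,d\sigma(a)\Big\|_{L_s(\mathbb R^d)}\le c(d,s)\|H\|_\infty\quad\text{for all } s>\frac{2d}{d-1}. \tag{1.4}$$
It is used only in part (ii).

**Theorem 2.** *Let $d\ge2$, $r\in\mathbb N$, $1\le q\le2$, $1\le p\le\infty$ and $r+d\delta>0$.*

(i) *We have*
$$E(W_p^{\circ,r},\mathcal R_n)_q\ge c\,n^{-\frac r{d-1}-\min\left\{\frac{d\delta}{d-1},\ \theta,\ \frac{2\theta r}{d-1}\right\}} .$$

(ii) *If $\theta d\le1/2$ and (1.4) holds in dimension $d$, then for every $\epsilon>0$,*
$$E(W_p^{\circ,r},\mathcal R_n)_q\ge c_\epsilon\, n^{-\frac r{d-1}-\epsilon}.$$

**Corollary 3.** *Let $r\in\mathbb N$, $1\le q<2$, $q<p\le\infty$ and $\theta d\ge1000$. Then*
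$$c\,n^{-3\min\{\delta,\kappa\}}\le\frac{E(W_p^{\circ,r},\mathcal R_n)_q}{E(W_p^r,\mathcal R_n)_q}\le C\,n^{-\min\{\delta,\kappa/1000\}} .$$

For instance, if $r\ge d\ge2000$, the gain in the exponent for $W_\infty^{\circ,r}$ in $L_1$ is at least $1/2000$, however large the dimension.

The hypotheses have the right form. By Theorem 2(i), the formula of Theorem 1 is false for $\delta>2\kappa$. By the same estimate together with (1.2) and (1.3), the two classes have equal orders for $p\le q\le2$. By Theorem 2(ii), a lower bound on $\theta d$ is necessary unless the restriction conjecture fails.

We have not optimized the number $1000$, and it forces $d\ge2000$ even for $q=1$. We do not decide whether there is a power gain for $1/2<\theta d<1000$, and we do not find the exact exponent for $\delta>\kappa/1000$.

The gain is not tied to rotations or to arbitrary profiles. Cosine networks obtain it for functions of a small number of smooth features.

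**Theorem 4.** *Let $1\le q<2$, $\Phi\in C^\infty(\mathbb R^d,\mathbb R^\ell)$, $d_*:=d(1-\theta/150)+2\ell$, and let $r\in\mathbb N$, $r<d_*/2$. If $\|g\|_{C^r(\mathbb R^\ell)}\le1$, then for every $n$ there are $\alpha_j,b_j\in\mathbb R$ and $\xi_j\in\mathbb Z^d$ such that*
$$\Big\|g(\Phi(t))-\sum_{j=1}^n\alpha_j\cos(\xi_j\cdot t+b_j)\Big\|_{L_q(\mathbb B^d)}\le c(d,r,q,\Phi)\,n^{-r/d_*}.$$

Here $d_*<d-1$ as soon as $2\ell+1<\theta d/150$.

The upper bounds rest on Lemma 6. A nondegenerate chirp of frequency $\lambda$ needs about $\lambda^d$ harmonics in $L_2$, but we show that about $\lambda^{d(1-\theta/150)}$ suffice in $L_q$. We cut the chirp into wave packets and multiply the spectrum of each by a random Riesz product, which makes the spectrum sparse. In space this adds translates of the packet. The translations are chosen so that these unwanted copies pile up on a small set, where they cost little in $L_q$.

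Several ingredients have precedents. Malykhin [11], using the construction of Alman and Williams [1], showed that $N$ Walsh functions lie close in $L_q$, $q<2$, to a subspace of dimension $N^{1-c}$. Sinai [17] obtained dimension $o(N)$ for the trigonometric system; see also Dvir and Liu [2]. Those results allow arbitrary subspaces and do not concern ridge sums, but we take from them the idea of multiplying a small gain over many factors. The exponent $2/q$ in the proof of Theorem 2 has a counterpart in [12]. Translating wave packets to force an overlap goes back to Fefferman [3], and Riesz products are a familiar tool in approximation in measure (see [8]). The averaging in Lemma 6 is Maurey's argument [16], combined with Stechkin's inequality. Coalescing directions, as in Lemma 7, were used by Oskolkov [14]. Lemma 9 is a localized form of the quadrature obstruction behind [6,13].

## 2. Auxiliary lemmas

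In Lemmas 5, 6 and 8 we assume $1\le q<2$. The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries normalized measure, and $\widehat F(\xi)$, $\xi\in\mathbb Z^d$, are Fourier coefficients. A function supported in $(-\pi,\pi)^d$ is also regarded as a function on $\mathbb T^d$. For real $\nu>0$, let $\sigma_\nu(F)_q$ be the distance in $L_q(\mathbb T^d)$ from $F$ to the complex trigonometric polynomials with at most $\nu$ nonzero coefficients. Put
$$S(F):=\sum_{\xi\in\mathbb Z^d}|\widehat F(\xi)|^{1/2},\qquad \gamma:=\frac1{2\pi}\int_0^{2\pi}(1+\cos\omega)^{1/2}d\omega=\frac{2\sqrt2}{\pi}.$$
Note that $S$ is subadditive and $\gamma<1$.

**Lemma 5.** *Let $b\ge2$ and $s\ge1$ be integers, and put $J:=b^{2s}$, $m:=ds$, $h:=2\pi/J$. Let $\Gamma$ be the image of $h\mathbb Z^d$ in $\mathbb T^d$, and let $Q(\tau):=\tau+[-h,h]^d$. Suppose that $F=\sum_{\tau\in\Gamma}F_\tau$, where $F_\tau$ is continuous and $|F_\tau|\le\mathbf 1_{Q(\tau)}$. Then there is a random continuous function $G$ on $\mathbb T^d$ such that $\mathbb E\,G=F$,*
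$$\big\|(\mathbb E|G-F|^2)^{1/2}\big\|_{L_q(\mathbb T^d)}\le2^d(1+b^{-\theta})^m, \tag{2.1}$$
*and*
$$\mathbb E\,S(G)\le\gamma^m\sum_{\tau\in\Gamma}S(F_\tau). \tag{2.2}$$

**Proof.** Write each digit $u\in\mathcal D:=\{0,\dots,b^2-1\}$ as $u=u_0+bu_1$ with $0\le u_0,u_1<b$, and put $v(u):=u_0-bu_1$. Then
$$u+v(u)=2u_0,\qquad u-v(u)=2bu_1 . \tag{2.3}$$
So each of the maps $u\mapsto u\pm v(u)$ takes only $b$ values, each of them $b$ times.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and let $\tau_1,\dots,\tau_m$ enumerate the vectors $hb^{2i}\mathbf e_l$, $0\le i<s$, $1\le l\le d$. For $z\in\mathbb Z^m$ put $\tau(z):=\sum_jz_j\tau_j\in\Gamma$. The map $y\mapsto\tau(y)$ is a bijection of $\mathcal D^m$ onto $\Gamma$.

Take independent random variables $\omega_{y,j}$, $y\in\mathcal D^m$, $1\le j\le m$, uniformly distributed on $[0,2\pi]$, and define $G$ by
$$\widehat G(\xi):=\sum_{y\in\mathcal D^m}\widehat F_{\tau(y)}(\xi)\prod_{j=1}^m\Big(1+\cos\big(\omega_{y,j}-v(y_j)\,\tau_j\cdot\xi\big)\Big).$$
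For fixed $y$ and $\xi$ the $m$ factors are independent, and the square root of each has mean $\gamma$. Subadditivity of the square root gives (2.2).

Expanding the products, we find
$$G(t)=\sum_{y\in\mathcal D^m}\ \sum_{\varepsilon\in\{-1,0,1\}^m}2^{-|\varepsilon|}e^{i\varepsilon\cdot\omega_y}\,F_{\tau(y)}\Big(t-\sum_j\varepsilon_jv(y_j)\tau_j\Big),$$
where $|\varepsilon|:=\sum_j|\varepsilon_j|$ and $\omega_y:=(\omega_{y,j})_j$. The terms with $\varepsilon=0$ add up to $F$. The random variables $e^{i\varepsilon\cdot\omega_y}$, indexed by the pairs $(y,\varepsilon)$ with $\varepsilon\ne0$, are orthonormal and have mean zero. Hence $\mathbb EG=F$.

The translate with index $(y,\varepsilon)$ is supported in $Q(\tau(z))$, where $z_j=y_j+\varepsilon_jv(y_j)$. Grouping the terms by $z$ gives
$$\mathbb E|G(t)-F(t)|^2\le\sum_{z\in\mathbb Z^m}\mathbf 1_{Q(\tau(z))}(t)\prod_{j=1}^mw(z_j),$$
where, by (2.3),
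$$w=\mathbf 1_{\mathcal D}+\frac b4\,\mathbf 1_{\{0,2,\dots,2(b-1)\}}+\frac b4\,\mathbf 1_{\{0,2b,\dots,2b(b-1)\}} .$$
The power $q/2$ is subadditive and $1-q/2=q\theta$. Therefore
$$\sum_{u\in\mathbb Z}w(u)^{q/2}\le b^2+2b(b/4)^{q/2}\le b^2(1+b^{-q\theta}).$$
Using subadditivity again, and $b^{2m}=J^d$, we obtain
$$\int_{\mathbb T^d}(\mathbb E|G-F|^2)^{q/2}\le\Big(\frac2J\Big)^d\Big(\sum_{u\in\mathbb Z}w(u)^{q/2}\Big)^m\le2^d(1+b^{-q\theta})^m .$$
Taking the $q$th root yields (2.1). □

From now on, $\psi\in C^\infty(\mathbb R^d)$ is a fixed function with $0\le\psi\le1$, equal to $1$ for $|t|\le2$ and to $0$ for $|t|\ge3$. We put
$$\beta:=\theta/300 .$$

**Lemma 6.** *Let $\lambda\ge1$, and let $\phi\in C^\infty(\mathbb R^d)$ be real, with $|D^k\phi|\le\lambda$ for $2\le|k|\le2d+1$. Then for all $\nu>0$,*
$$\sigma_\nu(\psi e^{i\phi})_q\le c(d,q)\,\nu^{-1/2}\lambda^{d(1/2-\beta)} .$$

**Proof.** Choose an integer $b$ with $50^{1/\theta}\le b\le e^{4/\theta}$, which is possible because $e^4>54$. With $\Lambda:=1.02$ we have
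$$1+b^{-\theta}\le\Lambda,\qquad \Lambda\gamma<0.92<e^{-1/12}.$$
Let $s\ge1$ be the least integer for which $J=b^{2s}\ge\sqrt\lambda$, and take $m$ and $h$ as in Lemma 5. Then $\lambda\le J^2\le b^4\lambda$ and $h<\pi-3$.

Fix a nonnegative $\chi\in C_0^\infty((-1,1)^d)$ whose integer translates sum to $1$. Put $F:=\psi e^{i\phi}$ and
$$F_\tau(t):=F(t)\,\chi\big((t-\tau)/h\big),\qquad \tau\in h\mathbb Z^d\cap[-\pi,\pi)^d .$$
These functions satisfy the hypotheses of Lemma 5. On $[-1,1]^d$, the derivatives of orders $1,\dots,2d+1$ of
$$t\mapsto\phi(\tau+ht)-h\nabla\phi(\tau)\cdot t$$
are bounded by $c\lambda h^2\le c$. A change of variables and integration by parts therefore give
$$|\widehat F_\tau(\xi)|\le cJ^{-d}\big(1+|\xi-\nabla\phi(\tau)|/J\big)^{-2d-1}.$$
Consequently $S(F_\tau)\le cJ^{d/2}$ and $\sum_\tau S(F_\tau)\le cJ^{3d/2}$.

Let $\overline G$ be the mean of $K$ independent copies of the function $G$ of Lemma 5. By Jensen's inequality and (2.1),
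$$\mathbb E\|\overline G-F\|_q\le\big\|(\mathbb E|\overline G-F|^2)^{1/2}\big\|_q\le2^dK^{-1/2}\Lambda^m .$$
By (2.2),
$$\mathbb E\,S(\overline G)\le K^{1/2}\,\mathbb E\,S(G)\le cK^{1/2}\gamma^mJ^{3d/2}.$$
Markov's inequality provides a realization for which both quantities are at most three times these bounds. Fix it.

The $j$th largest of the numbers $|\widehat{\overline G}(\xi)|$ is at most $(S(\overline G)/j)^2$. Keeping the $\lfloor\nu\rfloor$ largest coefficients leaves an error of at most $cS(\overline G)^2\nu^{-3/2}$ in $L_2$, and hence in $L_q$. Thus, with
$$\Delta:=(\Lambda\gamma)^{2m/3}J^d\nu^{-1/2},$$
we have for every $K\in\mathbb N$
$$\sigma_\nu(F)_q\le c\big(K^{-1/2}\Lambda^m+K\Lambda^{-2m}\Delta^3\big).$$
If $\Delta\le1$, the choice $K=\lceil\Lambda^{2m}\Delta^{-2}\rceil$ gives $\sigma_\nu(F)_q\le c\Delta$. If $\Delta>1$, the same bound holds because $|F|\le1$.

Finally, $\lambda\le b^{4s}\le e^{16s/\theta}$, so that
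$$(\Lambda\gamma)^{2m/3}\le e^{-ds/18}\le\lambda^{-\theta d/288}\le\lambda^{-\beta d}.$$
Since $J^d\le c\lambda^{d/2}$, the lemma follows. □

The next lemma lets us localize a plane wave at a cost that does not depend on its frequency.

**Lemma 7.** *Let $P\in\mathcal P_m$ and $\xi\in\mathbb R^d$. Then $P(t)e^{i\xi\cdot t}$ is a uniform limit on $\mathbb B^d$ of sums of $(m+1)^{d-1}$ smooth complex-valued ridge functions.*

**Proof.** After a rotation, $\xi=|\xi|\mathbf e_1$. With $t=(t_1,t')$ we can write
$$P(t)e^{i\xi\cdot t}=\sum_{k\in\mathbb Z_+^{d-1},\ |k|\le m}(t')^ku_k(t_1),\qquad u_k\in C^\infty(\mathbb R).$$
Choose $U_k$ with $U_k^{(|k|)}=u_k$. Then
$$(t')^ku_k(t_1)=D_y^k\,U_k(t_1+y\cdot t')\big|_{y=0}.$$
Replace each derivative in $y$ by the forward difference quotient with step $\epsilon$. The quotients converge uniformly on $\mathbb B^d$ as $\epsilon\to0$, and they involve only points $y\in\epsilon\{0,\dots,m\}^{d-1}$. The terms with the same $y$ combine into one ridge function. □

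Put
$$\mu:=\beta d-9/4 .$$

**Lemma 8.** *Let $L\ge1$ and $0<\rho,w\le1$. Let $u\in C^\infty(\mathbb R^d)$ be real, radial and supported in $\{1/2\le|t|\le2\}$, with $\|D^ku\|_{L_q(\mathbb R^d)}\le L^{|k|}$ for $|k|\le d+3$. Then, for $n=\lfloor w(3L/\rho)^{d-1}\rfloor$,*
$$E\big(u(\cdot/\rho),\mathcal R_n\big)_q\le c(d,q)\,\rho^{d/q}w^{-1/2}L^{-\mu}.$$

**Proof.** Write $u(t)=g(|t|^2)$, where $g$ is smooth and supported in $[1/4,4]$. Polar coordinates and Hölder's inequality give $\|g^{(j)}\|_{L_1}\le cL^j$ for $j\le d+3$. Expand $g$ in a Fourier series on $[0,4\pi]$. Since $u=\psi u$ and $|t|^2\le9<4\pi$ on the support of $\psi$, we get
$$u(t)=\sum_{l\in\mathbb Z}c_l\,\psi(t)e^{il|t|^2/2},\qquad |c_l|\le c(1+|l|/L)^{-d-3}.$$
Put
$$\nu:=wL^{d-3/2},\qquad \nu_l:=\frac{\nu}{3L}(1+|l|/L)^{-2},$$
so that $\sum_l\nu_l\le\nu$. Apply Lemma 6 to the $l$th term, with $\lambda=L+|l|$ and $\nu_l$ harmonics. Summing, we obtain a trigonometric polynomial $T$ with at most $\nu$ terms such that
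$$
\begin{aligned}
\|u-T\|_{L_q(\mathbb T^d)}&\le c\sum_l|c_l|\,\nu_l^{-1/2}(L+|l|)^{d(1/2-\beta)}\\
&\le c\,\nu^{-1/2}L^{3/2+d(1/2-\beta)}=c\,w^{-1/2}L^{-\mu}.
\end{aligned}\tag{2.4}
$$
Replacing $T$ by $0$ if necessary, we may assume that $\|u-T\|_q\le\|u\|_q$. Then the coefficients of $T$ are bounded by $c$, and so $\|T\|_\infty\le c\nu\le cL^d$.

Let $X:=L^{1/(2(d-1))}$, $m:=\lceil X/\rho\rceil$ and $A:=4d(d-1)$. There is $P\in\mathcal P_m$ with
$$\|\psi(\cdot/\rho)-P\|_{L_q(\mathbb B^d)}\le c\rho^{d/q}(m\rho)^{-A}\le c\rho^{d/q}L^{-2d}. \tag{2.5}$$
For $m\ge A$ this is the Jackson estimate (1.3) with $p=q$ and $r=A$. For $m<A$ one may take $P=0$.

Now $u-\psi T=\psi(u-T)$, and $\psi$ is supported in one period cube. Since $\mu\le d$, estimates (2.4) and (2.5) give
$$\|u(\cdot/\rho)-P\,T(\cdot/\rho)\|_{L_q(\mathbb B^d)}\le c\rho^{d/q}\big(w^{-1/2}L^{-\mu}+L^{-d}\big)\le c\rho^{d/q}w^{-1/2}L^{-\mu}.$$
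By Lemma 7, $P\,T(\cdot/\rho)$ is a uniform limit of ridge sums with at most
$$\nu(m+1)^{d-1}\le wL^{d-3/2}(3X/\rho)^{d-1}=w(3L/\rho)^{d-1}$$
terms. It remains to take real parts. □

The last lemma serves for the lower bounds. In it and in the proofs of Theorems 1 and 2, $\widehat f(\xi)=\int_{\mathbb R^d}f(t)e^{-i\xi\cdot t}dt$ and $1/q+1/q'=1$. Functions on the sphere are extended to be homogeneous of degree zero.

**Lemma 9.** *There is $c_1=c_1(d)\ge1$ with the following property. Let $n\in\mathbb N$ and $N^{d-1}\ge c_1n$. Then there is a radial function $\Pi$, depending only on $d$ and $N$, with $0\le\Pi\le1$ and*
$$1-\Pi(\xi)\le e^{-cN}\qquad\text{for } N/2\le|\xi|\le3N/2. \tag{2.6}$$
*Moreover, for every $R\in\mathcal R_n$ there is a function $H$ on $\mathbb S^{d-1}$ with $0\le H\le1$ and*
$$\int(1-H)\,d\sigma\le\tfrac12c_1nN^{1-d}\le\tfrac12, \tag{2.7}$$
*such that the following holds. If $f\in C^\infty(\mathbb R^d)$ is real, radial and supported in $\{|t|\le1/2\}$, and $\widehat z=H\Pi\widehat f$, then*
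$$\|f-R\|_{L_q(\mathbb B^d)}\,\|z\|_{L_{q'}(\mathbb B^d)}\ge\tfrac12(2\pi)^{-d}\int_{\mathbb R^d}\Pi|\widehat f|^2 . \tag{2.8}$$

**Proof.** Let $c_1:=2(d-1)!\,(16\pi)^{d-1}$ and $s:=\lfloor N/(16\pi)\rfloor\ge1$. Put $\alpha:=\pi/(2N)$, $u(\xi):=\sin^2(\alpha|\xi|)$ and
$$\Pi:=\sum_{j=s}^{4s}\binom{4s}{j}u^j(1-u)^{4s-j}.$$
For $N/2\le|\xi|\le3N/2$ we have $u\ge1/2$. Hoeffding's bound for the binomial distribution then gives $1-\Pi\le e^{-s/2}$, which is (2.6).

The real homogeneous polynomials of degree $s$ form a space of dimension
$$K=\tbinom{s+d-1}{d-1}\ge2N^{d-1}/c_1\ge2n.$$
Choose a basis $P_1,\dots,P_K$ of it, orthonormal in $L_2(\sigma)$, whose first $K-n$ members vanish at all the directions $a_1,\dots,a_n$ of $R$. The sum $\sum_{i\le K}P_i^2$ does not depend on the orthonormal basis. It is therefore rotation invariant, and equals $K$ on the sphere. Hence
$$P:=\frac1K\sum_{i\le K-n}P_i^2,\qquad H(\xi):=\frac{P(\xi)}{|\xi|^{2s}}$$
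satisfy $0\le H\le1$ and $\int(1-H)\,d\sigma=n/K$. This proves (2.7).

The multiplier $H\Pi$ is a linear combination of the functions
$$P(\xi)\,|\xi|^{2(j-s)}\Big(\frac{\sin\alpha|\xi|}{|\xi|}\Big)^{2j},\qquad s\le j\le4s .$$
By finite propagation speed for the wave equation, $\sin(\alpha|\xi|)/|\xi|$ is the Fourier transform of a distribution supported in $\{|t|\le\alpha\}$. Thus $H\Pi$ is the transform of a distribution supported in the ball of radius $8s\alpha\le1/4$. As $H\Pi$ is also real and even, $z$ is real, smooth and supported in $\{|t|\le3/4\}$.

Since $\widehat z$ vanishes on the line $\mathbb Ra_j$, the integral of $z$ over every hyperplane orthogonal to $a_j$ is zero. Therefore $\int Rz=0$. As $\Pi|\widehat f|^2$ is radial,
$$\int_{\mathbb B^d}(f-R)z=(2\pi)^{-d}\int H\Pi|\widehat f|^2=(2\pi)^{-d}\int H\,d\sigma\int\Pi|\widehat f|^2 .$$
Hölder's inequality and (2.7) now give (2.8). □

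## 3. Proofs

**Proof of Theorem 1.** The lower bound is contained in Theorem 2(i), which is proved independently below. For the upper bound it suffices to show that, for $x\in W_p^{\circ,r}$ and every power of two $N\ge r$, some ridge sum with at most $cN^{d-1}$ terms approximates $x$ with error at most $cN^{-r-d\delta}$.

By the Poincaré inequality and the extension theorem [18, Ch. VI], we have $x=P_0+f$ on $\mathbb B^d$, where $P_0\in\mathcal P_{r-1}$ and
$$\sum_{|k|\le r}\|D^kf\|_{L_p(\mathbb R^d)}\le c .$$
After averaging over the orthogonal group we may assume that $f$ is radial.

Take a radial Schwartz function $\varphi$ with $\widehat\varphi$ real, $\widehat\varphi=1$ for $|\xi|\le1$ and $\widehat\varphi=0$ for $|\xi|\ge2$. Put
$$V_Mf:=f*M^d\varphi(M\cdot),\qquad f_M:=V_Mf-V_{M/2}f .$$
All moments of $\varphi$ of positive order vanish, so $\|f-V_Mf\|_p\le cM^{-r}$. Together with Bernstein's inequality this gives
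$$f=V_Nf+\sum_{j\ge1}f_{2^jN},\qquad \|D^kf_M\|_{L_p(\mathbb R^d)}\le cM^{|k|-r}\quad(|k|\le d+3). \tag{3.1}$$
The series converges in $L_p(\mathbb R^d)$, and hence in $L_q(\mathbb B^d)$.

*Low frequencies.* We have $\|V_Nf\|_\infty\le cN^d$. By Bernstein's inequality, the directional derivatives of $V_Nf$ of order $m$ are bounded by $cN^d(2N)^m$. So its Taylor polynomial of degree $12N-1$ at the origin approximates it on $\mathbb B^d$ within
$$cN^d\frac{(2N)^{12N}}{(12N)!}\le cN^d(e/6)^{12N}\le cN^{-r-d\delta}.$$
By (1.2), the sum of this polynomial and $P_0$ is a ridge sum with at most $cN^{d-1}$ terms.

*High frequencies.* Let $\zeta$ be smooth and radial, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Put $\zeta_1:=\zeta$, and $\zeta_L(t):=\zeta(t)-\zeta(2t)$ for $L\ge2$. For $M=2^jN$, $j\ge1$, and $L=1,2,4,\dots,M$, set
$$\rho:=L/M,\qquad f_{M,L}(t):=\zeta_L(t/\rho)f_M(t).$$
The sum over $L$ telescopes to $\zeta f_M$, which equals $f_M$ on $\mathbb B^d$. Define $u$ by
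$$f_{M,L}=M^{-r}\rho^{-d/p}\,u(\cdot/\rho).$$
This function is radial and supported in $\{|t|\le2\}$, and it vanishes for $|t|<1/2$ if $L\ge2$. By (3.1) and Hölder's inequality, $\|D^ku\|_q\le cL^{|k|}$ for $|k|\le d+3$.

To the piece $f_{M,L}$ we assign
$$w:=2^{-j(d-1)}(2^jL)^{-1/12},\qquad n_{M,L}:=\lfloor w(3M)^{d-1}\rfloor .$$
Then
$$\sum_{M,L}n_{M,L}\le(3N)^{d-1}\sum_{j\ge1}\ \sum_{L=1,2,4,\dots}(2^jL)^{-1/12}\le cN^{d-1}.$$
In particular, only finitely many of the $n_{M,L}$ are nonzero. Comparing approximation by zero with Lemma 8, we obtain
$$E(f_{M,L},\mathcal R_{n_{M,L}})_q\le cM^{-r}\rho^{d\delta}\min\{1,\,w^{-1/2}L^{-\mu}\}. \tag{3.2}$$
For $L=1$ the minimum equals $1$, so Lemma 8 is needed only for $L\ge2$.

Let $a:=\min\{1,r/d\}$. Since $\min\{1,y\}\le y^a$ for $y>0$, the right-hand side of (3.2) is at most
$$cN^{-r-d\delta}\;2^{-j\left(r+d\delta-\frac a2\left(d-1+\frac1{12}\right)\right)}\;L^{d\delta-a\mu+\frac a{24}} .$$
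Here $\frac a2(d-1+\frac1{12})\le\frac r2$. Moreover, the hypotheses give
$$\mu=\frac{\theta d}{300}-\frac94\ge\frac{\theta d}{1000}+\frac1{12},\qquad d\delta\le\frac{a\theta d}{1000}.$$
Consequently
$$E(f_{M,L},\mathcal R_{n_{M,L}})_q\le cN^{-r-d\delta}\,2^{-jr/2}L^{-a/24}.$$
The sum of these bounds over $j$ and dyadic $L$ is at most $cN^{-r-d\delta}$. Adding the approximants of all the pieces proves the theorem. □

**Proof of Theorem 2.** Fix a nonzero real radial function $\eta\in C^\infty(\mathbb R^d)$ supported in $\{1/4\le|t|\le1/2\}$. Let $N^{d-1}\ge c_1n$, let $R\in\mathcal R_n$ be arbitrary, and take $\Pi$ and $H$ from Lemma 9. We use two test functions, neither of which depends on $R$.

First let $f(t):=\eta(Nt)$. The entire function $\widehat\eta$ does not vanish identically on $\{1/2\le|\xi|\le3/2\}$, so (2.6) gives $\int\Pi|\widehat f|^2\ge cN^{-d}$. By the Hausdorff–Young inequality,
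$$\|z\|_{q'}\le c\|\widehat f\|_q=cN^{-d+d/q}.$$
Hence (2.8) yields $\|f-R\|_q\ge cN^{-d/q}$. Since $cN^{-r+d/p}f\in W_p^{\circ,r}$, the choice $N^{d-1}=c_1n$ gives
$$E(W_p^{\circ,r},\mathcal R_n)_q\ge c\,n^{-\frac{r+d\delta}{d-1}}. \tag{3.3}$$

Next let
$$f(t):=N^{(d-1)/2}\eta(t)\,\Omega(Nt),\qquad \Omega(t):=\int_{\mathbb S^{d-1}}e^{ia\cdot t}d\sigma(a).$$
By stationary phase [19, Ch. VIII], every derivative of $\Omega$ is $O(|t|^{-(d-1)/2})$ as $|t|\to\infty$, and
$$\Omega(t)=c|t|^{-(d-1)/2}\cos\big(|t|-\pi(d-1)/4\big)+O(|t|^{-(d+1)/2}).$$
For large $N$ it follows that
$$\|f\|_\infty\le C,\qquad \|f\|_2\ge c,\qquad cN^{-r}f\in W_p^{\circ,r}.$$
Also $\widehat f(\xi)=N^{(d-1)/2}\int\widehat\eta(\xi-Na)\,d\sigma(a)$. Since $\widehat\eta$ decays rapidly and $\int(1+|\xi-Na|)^{-d}d\sigma(a)\le cN^{1-d}$, we have for every $A>0$
$$|\widehat f(\xi)|\le c_AN^{-(d-1)/2}\big(1+\big||\xi|-N\big|\big)^{-A}. \tag{3.4}$$

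By (2.6) and (3.4), $(1-\Pi)\widehat f$ tends to zero in $L_q$ and in $L_2$ as $N\to\infty$. So for large $N$ the right-hand side of (2.8) is at least $c$, and
$$\|f-R\|_{L_q(\mathbb B^d)}\ge c\,\|z\|_{L_{q'}(\mathbb B^d)}^{-1}. \tag{3.5}$$
As $\widehat f$ is radial, (2.7) and (3.4) give
$$\|(1-H)\widehat f\|_q^q\le\|\widehat f\|_q^q\int(1-H)\,d\sigma\le c\,nN^{-(d-1)q/2}.$$
We have $0\le1-H\Pi\le(1-H)+(1-\Pi)$. The Hausdorff–Young inequality therefore shows that
$$\|z\|_{q'}\le\|f\|_{q'}+c\|(1-H\Pi)\widehat f\|_q\le c\big(1+n^{1/q}N^{-(d-1)/2}\big).$$
Thus
$$E(W_p^{\circ,r},\mathcal R_n)_q\ge\frac{cN^{-r}}{1+n^{1/q}N^{-(d-1)/2}} .$$
The choices $N^{d-1}=c_1n$ and $N^{d-1}=c_1n^{2/q}=c_1n^{1+2\theta}$ give the lower bounds
$$c\,n^{-\frac r{d-1}-\theta}\qquad\text{and}\qquad c\,n^{-\frac{(1+2\theta)r}{d-1}},$$
respectively. Together with (3.3), this proves (i).

For (ii) keep the second test function and take $N^{d-1}=c_1n$. In polar coordinates,
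$$z(t)=c\int_0^\infty(\Pi\widehat f)(\varrho\mathbf e_1)\Big(\int_{\mathbb S^{d-1}}H(a)e^{i\varrho a\cdot t}d\sigma(a)\Big)\varrho^{d-1}d\varrho .$$
For $s>2d/(d-1)$, Minkowski's inequality, (1.4) and (3.4) give
$$\|z\|_{L_s(\mathbb R^d)}\le c_s\int_0^\infty|\widehat f(\varrho\mathbf e_1)|\,\varrho^{d-1-d/s}d\varrho\le c_sN^{(d-1)/2-d/s}.$$
The condition $\theta d\le1/2$ means that $q'\le2d/(d-1)$, so the same bound holds for $\|z\|_{L_{q'}(\mathbb B^d)}$. The exponent of $N$ tends to zero as $s$ decreases to $2d/(d-1)$, and (3.5) proves (ii). □

**Proof of Corollary 3.** Define $p_0$ by
$$1/q-1/p_0=\delta_0:=\min\{\delta,\kappa/1000\}.$$
Then $q<p_0\le p$, and $W_p^{\circ,r}\subset cW_{p_0}^{\circ,r}$ by Hölder's inequality. Theorem 1 gives
$$E(W_p^{\circ,r},\mathcal R_n)_q\le Cn^{-r/(d-1)-\delta_0}.$$
In the other direction, the minimum in Theorem 2(i) is at most $3\min\{\delta,\kappa\}$ for $d\ge3$. Dividing by (1.1) finishes the proof. □

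**Proof of Theorem 4.** Here the constants may depend on $\Phi$. Replacing $\Phi$ by a small multiple of $\psi\Phi$ and rescaling $g$, we may assume that $\Phi$ has compact support and takes values in $[-1,1]^\ell$. After multiplying $g$ by a cutoff, we may also assume that $g$ is $2\pi$-periodic in each variable, with $\|g\|_{C^r}\le c$.

By Jackson's theorem, $g=\sum_{M=1,2,4,\dots}g_M$, where $g_M$ is a trigonometric polynomial of degree at most $M$ in each variable and $\|g_M\|_\infty\le cM^{-r}$. It has at most $(3M)^\ell$ coefficients. By Parseval's identity and the Cauchy–Schwarz inequality, the sum of their moduli is at most $cM^{\ell/2-r}$. Apply Lemma 6 to each function $\psi e^{il\cdot\Phi}$ that occurs, with $\lambda=CM$ and $\nu(3M)^{-\ell}$ harmonics. This gives
$$\sigma_\nu\big(\psi\cdot(g_M\circ\Phi)\big)_q\le c\,\nu^{-1/2}M^{\ell-r+d(1/2-\beta)}=c\,\nu^{-1/2}M^{d_*/2-r}.$$

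Let $M_0:=n^{1/d_*}$ and $\epsilon:=d_*/2-r>0$. For $M\le M_0$ use $\nu_M:=(1-2^{-\epsilon})\,n\,(M/M_0)^\epsilon$ harmonics, so that $\sum\nu_M\le n$. Discard the terms with $M>M_0$. Since $\psi=1$ on $\mathbb B^d$, the total error there is at most
$$c\sum_{M\le M_0}\nu_M^{-1/2}M^{\epsilon}+c\sum_{M>M_0}M^{-r}\le c\big(n^{-1/2}M_0^{\epsilon}+M_0^{-r}\big)\le c\,n^{-r/d_*}.$$
The real part of the resulting trigonometric polynomial has the required form. □
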